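# Quantile Bandits with 1-bit Feedback: The Exact Sample Complexity of Threshold Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of an arm whose $q$-quantile is within $\epsilon$ of the highest, when each pull returns only the answer to one threshold query. Lau and Scarlett (2025) bounded the sample complexity in terms of arm gaps, and showed that their bound is nearly tight on particular instances. We give an algorithm whose bound is never worse, up to an absolute constant, and can be smaller by a factor nearly linear in the number of arms. As the error probability $\delta$ vanishes, it uses $(1+o(1))H^*\log(1/\delta)$ pulls on average, for an explicit quantity $H^*$. We prove a matching lower bound, including the constant, for every instance. Outside a degenerate case involving atoms, we also show that threshold queries asymptotically cost at most twice as much as unquantized rewards, that the factor two is sharp, and that 1-bit interval queries remove it on hard instances.

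## 1. Introduction

In the multi-armed bandit problem, a learner samples sequentially from several unknown reward distributions, called arms. Best arm identification (BAI) asks for a good arm to be found reliably from few samples. Two departures from the standard formulation are relevant here:

(i) a risk-sensitive learner may rank the arms by a quantile instead of the mean;

(ii) a learner behind a narrow uplink may receive only one bit about each reward.

Lau and Scarlett (2025) combined the two. Their main theorem bounds the number of pulls by a sum of inverse squared gaps, multiplied by logarithmic factors. Their lower bounds concern specially constructed instances, and so do not say whether these gaps describe the difficulty of a given instance.

We show that they do not, and we identify the quantity that does. The gaps require the winning arm and its rivals to be estimated to a common precision, whereas each arm really only needs to be compared with one well-chosen threshold. Our main result (Theorem 3) is an upper bound in terms of the cost of these comparisons, and its leading term is exactly optimal on every instance. Section 2.2 lists the contributions, after a review of related work and the setup.

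### 1.1 Related Work

**Best arm identification.** Change-of-measure lower bounds were developed by Mannor and Tsitsiklis (2004) and Kaufmann et al. (2016). Exact asymptotic constants were obtained by Garivier and Kaufmann (2016), and by Degenne and Koolen (2019) when several answers are correct. Bounds involving a free separating threshold appear in Kaufmann and Kalyanakrishnan (2013). We borrow from Karnin (2016) the idea of finding a candidate at low confidence and verifying it at high confidence.

**Quantile bandits.** With unquantized rewards, gap-based guarantees were given by Nikolakakis et al. (2021) and Howard and Ramdas (2022). Agrawal et al. (2021) obtained asymptotic optimality for the exact best quantile arm. Our unquantized benchmark $T^*$ is the $\epsilon$-relaxed form of their characteristic time. Their algorithm uses empirical distributions, which a 1-bit learner does not see.

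**Communication-constrained bandits.** Hanna et al. (2022) studied regret under quantized rewards, and Luong et al. (2026) studied 1-bit BAI for means. For quantiles, the best published bound that we know of is that of Lau and Scarlett (2025). From them we take the model, the use of noisy binary search on a grid (Karp and Kleinberg, 2007; Gretta and Price, 2023), and an elimination rule that serves as one of our subroutines.

## 2. Problem Setup and Contributions

### 2.1 Problem Setup

**Arms and quantile rewards.** Fix $q\in(0,1)$, $0<\epsilon<\lambda$, and arms $\mathcal A=\{1,\dots,K\}$ with $K\ge2$. Arm $a$ has CDF $F_a$, and its quantile functions are
$$Q_a(p)=\inf\{x:F_a(x)\ge p\},\qquad Q_a^+(p)=\sup\{x:F_a(x)\le p\}.$$
We write $Q_a=Q_a(q)$. The class $\mathcal E$ consists of all instances $\nu=(F_a)_{a\in\mathcal A}$ with every $Q_a\in[0,\lambda]$.

**1-bit communication constraint.** For a *threshold query*, the learner picks an arm and a real number $x$, and learns whether a fresh reward is at most $x$. For an *interval query*, it learns whether the reward lies in $(x,x']$, where $x=-\infty$ is allowed. The choices may be adaptive and randomized.

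**$\epsilon$-relaxation.** Let $\mathcal A_\epsilon(\nu)=\{k:Q_k\ge\max_aQ_a-\epsilon\}$. An algorithm that makes $\tau$ pulls and outputs $\hat k$ is *$(\epsilon,\delta)$-reliable* if $\mathbb P_\nu[\tau<\infty,\ \hat k\notin\mathcal A_\epsilon(\nu)]\le\delta$ for all $\nu\in\mathcal E$.

**Notation.** We put $L=\log(1/\delta)$, $v=q(1-q)$ and $\kappa=\log(1/v)>1$. The Bernoulli relative entropy is denoted by $\mathrm{kl}$. The letter $C$ denotes an absolute constant that may change between occurrences.

**Certificates.** Define
$$d_a^-(x)=\mathrm{kl}(F_a(x),q)\mathbf 1\{F_a(x)<q\},\qquad d_a^+(x)=\mathrm{kl}(F_a(x),q)\mathbf 1\{F_a(x)>q\}.$$
For $0<x<\lambda$, the *costs* of the claims $Q_a\ge x$ and $Q_a\le x$ are
$$\ell_a(x)=1/d_a^-(x),\qquad u_a(x)=1/d_a^+(x),$$
where $1/0=\infty$. To reflect the known range, we set $(\ell_a,u_a)=(0,\infty)$ at $x=0$, and $(\ell_a,u_a)=(\infty,0)$ for $x\ge\lambda$.

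The function $\ell_a$ is non-decreasing and $u_a$ is non-increasing. Both are right-continuous on $(0,\infty)$, and every nonzero cost exceeds $1/\kappa$. Moreover,
$$\ell_a(x)<\infty\ \text{ and }\ u_a(y)<\infty\quad\Longrightarrow\quad x<y.\tag{1}$$

A *certificate* $(k,x)$ claims that $Q_k\ge x$ and that $Q_a\le x+\epsilon$ for all $a\ne k$. Its cost, and the best such cost, are
$$H(k,x)=\ell_k(x)+\sum_{a\ne k}u_a(x+\epsilon),\qquad H^*(\nu)=\min_{k\in\mathcal A}\ \inf_{x\ge0}H(k,x).$$

### 2.2 Summary of Contributions

Lau and Scarlett (2025) define gaps $\Delta_a$, recalled in Appendix D, which depend on a discretization parameter $c\in\mathbb Z^+$. Let $\Delta=\max_{k\in\mathcal A_\epsilon}\Delta_k$ and $\bar\Delta_a=\max\{\Delta_a,\Delta\}$. Their main theorem states that, with probability at least $1-\delta$,
$$\tau=O\Big(\sum_a\bar\Delta_a^{-2}\Big[\log\frac1\delta+\log\frac1{\bar\Delta_a}+\log\frac{c\lambda K}\epsilon\Big]\Big).\tag{2}$$
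Our contributions are as follows.

- We prove a non-asymptotic bound in terms of certificate costs (Theorem 3). It implies a sharper form of (2) on every instance (Corollary 4). It can be $\tilde O(K)$ when (2) is $\Omega(K^2)$, even for constant $\delta$.
- We show that the optimal value of $\lim_{\delta\to0}\mathbb E[\tau]/L$ under threshold queries is exactly $H^*(\nu)$, for every $\nu\in\mathcal E$ (Corollary 5 and Theorem 7).
- Under a mild condition on atoms, unquantized rewards improve this constant by at most a factor of two (Theorem 8). The factor is sharp, and interval queries remove it on hard instances (Theorem 9 and Corollary 10).
- An instance is solvable by threshold queries if and only if $H^*<\infty$ (Theorem 11).

We do not claim that the logarithmic factors in the second term of Theorem 3 are optimal.

## 3. Algorithm and Upper Bound

### 3.1 Description of the Algorithm

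The algorithm runs in epochs with doubling budgets. Each epoch searches for a cheap certificate, and tests it if the test is affordable. There are three parameters: a grid parameter $c\in\mathbb Z^+$, an accuracy $\eta\in(0,1]$, and a per-epoch failure probability $\beta\in(0,\eta/8]$. Set
$$\rho=\frac{\epsilon}{c+2},\quad n=\Big\lceil\frac\lambda\rho\Big\rceil,\quad\mathcal X=\{0,\rho,\dots,n\rho\},\quad J=1+\lceil\log_2K\rceil,\quad w_t=\frac{4^t}\kappa.$$

**Profiles.** The *profile* of arm $a$ at depth $t$ is a pair of estimates $\hat\ell_{a,t},\hat u_{a,t}$ of its costs on $\mathcal X$. At depth $0$ they are zero where the true costs are zero, and infinite elsewhere. We always set $\hat u_{a,t}(x)=0$ for $x\ge\lambda$.

Appendix A constructs depth $t$ from depth $t-1$. By construction, the estimates are non-increasing in $t$, are monotone in $x$ in the same direction as the true costs, and vanish exactly where the true costs do.

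**Lemma 1 (Good event).** *Computing depth $t\ge1$ for one arm takes at most $C\eta^{-3}\kappa w_t\log(nKt/\beta)$ threshold queries. With probability at least $1-\beta/2$, all profiles computed in an epoch satisfy the following for all $x\in\mathcal X$, as well as the same statements with $u$ in place of $\ell$:*

*(P1) If $\ell_a(x)\le w_t$, then $\hat\ell_{a,t}(x)<\infty$.*

*(P2) If $\hat\ell_{a,t}(x)<\infty$, then $\ell_a(x)\le\hat\ell_{a,t}(x)\le(1+\eta)\min\{\ell_a(x),w_t\}$.*

**Search rules.** Let $\mathrm{LCB}_t(a)$ be the largest grid point at which $\hat\ell_{a,t}$ is finite, and $\mathrm{UCB}_t(a)$ the smallest at which $\hat u_{a,t}$ is finite.

Each run of the following rules starts with all depths $t_a=0$, and pays $w_t$ to advance an arm to depth $t$. A run ends when it has no arm to advance, or when the next payment would take its total above its budget $B'$. Profiles already computed in the current epoch are reused.

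- $\mathtt{Greedy}(\bar w,B')$ repeatedly advances, among the arms with $w_{t_a}<\bar w$, one with the largest $\mathrm{UCB}_{t_a}(a)$.
- $\mathtt{Eliminate}(B')$ starts from $\mathcal A_0=\mathcal A$. In round $t=0,1,\dots$ it advances every arm of $\mathcal A_t$ to depth $t+1$. It then uses the depth-$t$ profiles to set $z_t=\max_{j\in\mathcal A_t}\mathrm{LCB}_t(j)$ and $\mathcal A_{t+1}=\{a\in\mathcal A_t:\mathrm{UCB}_t(a)>z_t\}$.

The tests use the signed root $\sigma(p)=\operatorname{sgn}(p-q)\sqrt{\mathrm{kl}(p,q)}$.

> **Algorithm 1.** For epochs $i=1,2,\dots$:
>
> 1. Discard all profiles. Set $B=2^i/\kappa$, $L_i=\log(4i^2/\delta)$, and
> $$G_i=2^i\eta^{-3}\log(nKi/\beta),\qquad M_i=\big(\sqrt{L_i}+\sqrt{3\kappa\log(4K/\beta)}\big)^2.$$
> 2. Run $\mathtt{Greedy}(B,12B)$. Run $\mathtt{Greedy}(2^{-j}B/J,\,12B/J)$ for each $j=0,\dots,J-1$. Run $\mathtt{Eliminate}(22B)$.
> 3. Let $\hat\ell_a,\hat u_a$ be the deepest profile of arm $a$. Choose $(k,x)\in\mathcal A\times\mathcal X$ minimizing $\hat H(k,x)=\hat\ell_k(x)+\sum_{a\ne k}\hat u_a(x+\epsilon)$.
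> 4. Set $m_k=\lceil M_i\hat\ell_k(x)\rceil$, and $m_a=\lceil M_i\hat u_a(x+\epsilon)\rceil$ for $a\ne k$. If $\sum_am_a>G_i/\eta$, go to the next epoch.
> 5. Query arm $k$ at $x$, and each $a\ne k$ at $x+\epsilon$, using $m_a$ fresh pulls of arm $a$. Let $\hat p_a$ be the fraction of "yes" answers.
> 6. Return $k$ if $\sqrt{m_k}\,\sigma(\hat p_k)\le-\sqrt{L_i}$ and $\sqrt{m_a}\,\sigma(\hat p_a)\ge\sqrt{L_i}$ for all $a\ne k$. Conditions on arms with $m_a=0$ are omitted.

### 3.2 Correctness

**Theorem 2 (Reliability).** *Algorithm 1 returns an arm outside $\mathcal A_\epsilon(\nu)$ with probability at most $\delta/2$. In particular, it is $(\epsilon,\delta)$-reliable.*

A certificate for a wrong arm contains a specific false claim, and that claim must pass its test. No union bound over the arms is therefore needed. The details are in Appendix B.

### 3.3 Upper Bound

A certificate must be found before it can be tested. The following quantities measure the effort this takes.

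**Definition (Search cost).** Let
$$y_k=\max\{y\in\mathcal X:u_k(y)=\infty\},\qquad b_a=\min_{y\in\mathcal X,\,j\in\mathcal A}\max\{u_a(y),\ell_j(y)\}.$$
For $(k,x)\in\mathcal A\times\mathcal X$, put $R(k,x)=H(k,x)+\min\{D_1,D_2\}$, where
$$D_1=J\sum_a\min\{\ell_k(x),u_a(y_k)\},\qquad D_2=\sum_a\min\{\ell_k(x),b_a\}.$$

In $D_1$, an arm is explored until it looks less promising than arm $k$. In $D_2$, it is explored until some other arm eliminates it. We always have $R\le(K+1)H$.

**Theorem 3 (Upper bound).** *Let $\nu\in\mathcal E$, and let $(k,x)\in\mathcal A\times\mathcal X$ be any certificate with $H=H(k,x)<\infty$. Write $R=R(k,x)$ and*
$$\Gamma=\frac{\kappa R}{\eta^4}\log\frac{nK\log(4\kappa R)}\beta.$$
*Then Algorithm 1 satisfies*
$$\mathbb E_\nu[\tau]\le(1+C\eta)\,H\log\frac1\delta+C\,\Gamma.$$
*In addition, $\tau\le C(H\log(1/\delta)+\Gamma)$ with probability at least $1-\beta$.*

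*Proof outline.* Once $B\ge R$, Step 2 finds a certificate with estimated cost at most $(1+\eta)H$. Step 4 then starts the test when the search effort reaches roughly an $\eta$ fraction of the test's cost. The full proof is in Appendix C.

With $\beta=\eta/8$, the term $\Gamma$ does not depend on $\delta$. A smaller $\beta$ gives a guarantee of the same type as (2).

**Corollary 4 (Comparison with the gap bound).** *If $\Delta>0$, some grid certificate has $R\le32v\sum_a\bar\Delta_a^{-2}$. Consequently, for $\eta=1$ and $\beta=\delta/8$, with probability at least $1-\delta$ Algorithm 1 returns an arm in $\mathcal A_\epsilon$ after at most*
$$C\kappa v\sum_a\bar\Delta_a^{-2}\Big[\log\frac1\delta+\log\log\bar\Delta_a^{-2}+\log\frac{c\lambda K}\epsilon\Big]$$
*pulls. The same bound holds for $\mathbb E_\nu[\tau]$.*

*Proof.* See Appendix D. ∎

Here $\kappa v\le1/e$, and $\kappa v\to0$ for extreme quantiles. The larger gain, however, comes from dispensing with the gaps.

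**Remark (A polynomial improvement).** Take $q=1/2$, $\lambda=1$, $\epsilon=1/10$, $c=1$ and $g=K^{-1/2}<1/2$. Let arm 1 be Bernoulli$(1/2+g)$, and let every other arm always pay $1/2$.

The value $Q_1^+(1/2-d)$ is $1$ for $d\le g$ and $0$ for $d>g$. Hence all gaps equal $g$, and (2) is of order $K^2\log(K/\delta)$.

On the other hand, $H(1,1/2)=O(K)$ and $D_1=O(K\log K)$. With $\eta=1$ and $\beta=1/8$, Theorem 3 gives $\mathbb E[\tau]=O(K\log(1/\delta)+K\log^2K)$.

**Corollary 5 (Leading constant).** *With $c=\lceil L\rceil$, $\eta=\min\{1,L^{-1/5}\}$ and $\beta=\eta/8$, Algorithm 1 satisfies $\limsup_{\delta\to0}\mathbb E_\nu[\tau]/L\le H^*(\nu)$ for every $\nu\in\mathcal E$.*

*Proof.* Fix any real $x\ge0$ and arm $k$ with $H(k,x)<\infty$. Let $x_c$ be the smallest grid point that is at least $x$. Then $H(k,x_c)\to H(k,x)$, by right-continuity if $x>0$ and trivially if $x=0$. Thus $R(k,x_c)$ is eventually bounded, and $\Gamma=O(L^{4/5}\log L)=o(L)$. ∎

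A search term cannot be avoided, and the factor $K$ in $R\le(K+1)H$ is necessary in the worst case.

**Proposition 6.** *Let $q=1/2$, $K\ge8$ and $0<g\le1/4$. Every $(\epsilon,1/4)$-reliable algorithm has $\mathbb E_\nu[\tau]=\Omega(K/g^2)$ on some instance with $H^*\le1/(2g^2)$.*

*Proof.* See Appendix E.4. ∎

## 4. Lower Bounds

### 4.1 Lower Bound Under the Threshold Query Model

**Theorem 7 (Lower bound for every instance).** *Consider any $\nu\in\mathcal E$ and any $(\epsilon,\delta)$-reliable algorithm that uses threshold queries.*

*(a) If $\delta<1/4$, then $\mathbb E_\nu[\tau]\ge\frac12H^*\log\frac1{4\delta}$.*

*(b) If $0<\theta\le1/\kappa$ and $L>(1+1/\theta)\log K$, then*
$$\mathbb E_\nu[\tau]\ge H^*\cdot\frac{L-(1+1/\theta)\log K}{1+3\kappa\theta}.$$

*Proof.* The main step shows that spreading queries over many thresholds is no better than averaging over certificates. See Appendices E.1 and E.2. ∎

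Letting $\delta\to0$ and then $\theta\to0$ gives $\liminf\mathbb E_\nu[\tau]/L\ge H^*$. Corollary 5 is therefore exactly optimal on every instance.

### 4.2 Lower Bound for the Unquantized Variant

Let $T^*(\nu)$ be the infimum of $\sum_aN_a$ over arms $k$ and vectors $N\in[0,\infty)^K$ such that
$$N_kd_k^-(y)+N_ad_a^+(y+\epsilon)\ge1\qquad\text{for all }a\ne k\text{ and }y\in(0,\lambda-\epsilon).\tag{3}$$

Call $\nu$ *regular* if no arm has an atom at $\lambda-\epsilon$, and no two atoms, of the same arm or of different arms, are exactly $\epsilon$ apart. Continuous distributions are always regular. Any fixed instance is regular for all but countably many $\epsilon$.

**Theorem 8 (Unquantized rewards).** *Consider $(\epsilon,\delta)$-reliable algorithms that observe the rewards exactly.*

*(a) For every $\nu\in\mathcal E$, we have $\liminf_{\delta\to0}\mathbb E_\nu[\tau]/L\ge T^*$.*

*(b) If $\nu$ is regular, then $T^*\le H^*\le2T^*$. Moreover, $\mathbb E_\nu[\tau]\ge\frac18H^*\log\frac1{4\delta}$ for all $\delta<1/4$.*

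*Proof.* See Appendix E.3. ∎

## 5. Interval Queries

Lau and Scarlett (2025) asked whether other 1-bit quantizers can help. For the leading constant, they can.

**Theorem 9 (Interval queries are nearly lossless).** *There is a family of $(\epsilon,\delta)$-reliable algorithms using interval queries such that, for every regular $\nu$,*
$$\limsup_{\delta\to0}\frac{\mathbb E_\nu[\tau]}L\le\inf_{0<\eta\le1}\Big[(1+C\eta)T^*+\frac{CK}{v^2\eta^8}\Big].$$
*For fixed $q$, the right-hand side is $(1+o(1))T^*$ as $T^*/K\to\infty$.*

*Proof.* Two thresholds whose CDF values are near $q$ differ by an interval of small probability, which can be estimated accurately from comparatively few pulls. One heavily queried threshold can thus do the work of many. See Appendix F. ∎

The theorem is asymptotic, and we make no claim about the computational efficiency of its algorithm.

**Corollary 10 (The factor two is sharp).** *Let $q=1/2$, $\lambda=1$ and $K=2$, with both arms uniform on $[0,1]$. As $\epsilon\to0$, the optimal coefficient of $\log(1/\delta)$ is $(4+o(1))\epsilon^{-2}$ for threshold queries. It is $(2+o(1))\epsilon^{-2}$ both for interval queries and for unquantized rewards.*

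*Proof.* A certificate of finite cost has $x=1/2-d$ with $0<d<\epsilon$. Its cost is $(\frac12+o(1))(d^{-2}+(\epsilon-d)^{-2})$, uniformly in $d$, so $H^*=(4+o(1))\epsilon^{-2}$. By Pinsker's inequality, $N_1=N_2=\epsilon^{-2}$ satisfies (3). Thus $H^*/2\le T^*\le2\epsilon^{-2}$. Now apply Corollary 5 and Theorems 7–9. ∎

## 6. Solvable Instances

Adapting the definition of Lau and Scarlett (2025), call $\nu$ *threshold-solvable* if, for each $\delta$, some $(\epsilon,\delta)$-reliable threshold algorithm stops on $\nu$ with a correct output with probability at least $1-\delta$. Their necessary and sufficient conditions for solvability involve slightly different values of $\epsilon$. For threshold queries, certificates give an exact criterion.

**Theorem 11.** *An instance $\nu\in\mathcal E$ is threshold-solvable if and only if $H^*(\nu)<\infty$.*

*Proof.* See Appendix E.2. ∎

## Appendix A. Profile Estimation Subroutine

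### A.1 Bernoulli Estimates

For the mean $\hat p$ of $m$ independent Bernoulli$(p)$ variables and an interval $O$, Chernoff's bound gives
$$\mathbb P[\hat p\in O]\le\exp\Big(-m\inf_{p'\in O\cap[0,1]}\mathrm{kl}(p',p)\Big).$$
We also use $\mathrm{kl}(p,q)\le(p-q)^2/v$, and Taylor's formula for $0<p'<1$:
$$\mathrm{kl}(p,p')=\frac{(p-p')^2}{2\zeta(1-\zeta)}\quad\text{for some }\zeta\text{ between }p\text{ and }p'.\tag{4}$$
Write $\mathrm{Ren}_\theta(P,P')=\theta^{-1}\log\mathbb E_P[(dP/dP')^\theta]$ for the Rényi divergence of order $1+\theta$.

**Lemma 12.** *Let $p\in[0,1]$.*

*(a) $\mathrm{Ren}_\theta(\mathrm{Ber}(p),\mathrm{Ber}(q))\le(1+3\kappa\theta)\,\mathrm{kl}(p,q)$ for $0<\theta\le1/\kappa$.*

*(b) $\mathbb P[m(\sigma(\hat p)-\sigma(p))^2>3\kappa z]\le2e^{-z}$ for $z>0$.*

*Proof.* Let $\phi(r)=r\log r-r+1$. We claim that
$$r\log^2r\le(2+\max\{0,\log r\})\,\phi(r).$$
For $r\le1$, the function $2\phi(r)-r\log^2r$ has derivative $-\log^2r$ and vanishes at $1$. For $r\ge1$, the claim reduces to the standard inequality $\log r\ge2(r-1)/(r+1)$.

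Let $Z$ be the log-likelihood ratio of $\mathrm{Ber}(p)$ to $\mathrm{Ber}(q)$, drawn under $\mathrm{Ber}(p)$. Then $Z\le\kappa$. Applying the claim to the two likelihood ratios, and averaging with weights $q$ and $1-q$, gives $\mathbb E Z^2\le3\kappa\,\mathrm{kl}(p,q)$. Part (a) follows from $e^s\le1+s+s^2$ for $s\le1$.

For (b), write $p=\sin^2\vartheta$. For $p\notin\{0,q,1\}$, differentiation gives
$$(d\sigma/d\vartheta)^2=\operatorname{Var}(Z)/\mathrm{kl}(p,q)\le3\kappa.$$
For $p'=\sin^2\vartheta'$, Jensen's inequality gives $\mathrm{kl}(p',p)\ge-2\log\cos(\vartheta'-\vartheta)\ge(\vartheta'-\vartheta)^2$. Hence $(\sigma(p')-\sigma(p))^2\le3\kappa\,\mathrm{kl}(p',p)$. Apply Chernoff's bound to each tail. ∎

### A.2 Noisy Binary Search

We use Theorem 1.1 of Gretta and Price (2023), with target $1/2$ and tolerance $1/5$. *Given coins with head probabilities $0=p_0\le\dots\le p_n=1$, and $\beta'<1/2$, their algorithm uses at most $C\log(n/\beta')$ flips. With probability at least $1-\beta'$, it returns $j$ such that $[p_j,p_{j+1}]$ meets $(0.3,0.7)$.*

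Fix an arm $a$. Put $S(x)=\sigma(F_a(x))$ for $0<x<\lambda$, with $S(0)=-\infty$ and $S(n\rho)=\infty$. Then $u_a=S^{-2}$ where $S>0$, and $\ell_a=S^{-2}$ where $S<0$.

Given $s<s'$, we simulate a coin at each interior grid point. We make $\lceil40\kappa/(s'-s)^2\rceil$ queries there, and report heads if $\sigma(\hat p)\ge(s+s')/2$. The two end coins are deterministic.

The head probabilities are non-decreasing. By Lemma 12(b) with $z=3$, they are at most $1/4$ where $S\le s$, and at least $3/4$ where $S\ge s'$. A successful search therefore returns a grid point $x$ with
$$S(x)<s'\quad\text{and}\quad S(x+\rho)>s.$$
Call this procedure $\mathtt{Locate}(s,s')$.

### A.3 Proof of Lemma 1 (Good Event)

Let $\gamma=w_t^{-1/2}$ and $\xi=\eta/8$. Starting from the profile at depth $t-1$, do the following for each $s=\gamma(1+j\xi)$ with $0\le j\le\lfloor1/\xi\rfloor$.

- Obtain $x$ from $\mathtt{Locate}(s-\xi\gamma,s)$. At all points at least $x+\rho$, replace $\hat u$ by $\min\{\hat u,(s-\xi\gamma)^{-2}\}$.
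- Obtain $x$ from $\mathtt{Locate}(-s,-s+\xi\gamma)$. At all points at most $x$, replace $\hat\ell$ by $\min\{\hat\ell,(s-\xi\gamma)^{-2}\}$.

There are at most $18/\eta$ searches, and we give each the failure probability $\beta\eta/(72Kt^2)$. This gives the stated number of queries. The failure probabilities sum to at most $\beta/2$ over all arms and depths.

Suppose all searches succeed. We treat $u$, since $\ell$ is symmetric. Every recorded value is at least the true cost, because $S(x+\rho)>s-\xi\gamma>0$. Every value recorded up to depth $t$ is at most $(1-\xi)^{-2}w_t\le(1+\eta)w_t$.

If $w_{t-1}<u_a(y)\le w_t$, then $\gamma\le S(y)<2\gamma$. Some level $s$ then satisfies $s\le S(y)<s+\xi\gamma$. Its search returns $x<y$, so
$$\hat u_{a,t}(y)\le(S(y)-2\xi\gamma)^{-2}\le(1-2\xi)^{-2}u_a(y)\le(1+\eta)u_a(y).$$
Zero costs are known exactly, and nonzero costs exceed $w_0$. Hence $\hat u_{a,t}(y)\le(1+\eta)u_a(y)$ whenever $u_a(y)\le w_t$. These facts give (P1) and (P2). ∎

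## Appendix B. Proof of Theorem 2 (Reliability)

Condition on everything before Step 5 of epoch $i$, and suppose the proposed arm $k$ is not in $\mathcal A_\epsilon$. Choose $a$ with $Q_a>Q_k+\epsilon$.

- If $Q_k<x$, then $x>0$ and $F_k(x)\ge q$. Hence $m_k\ge1$, and Chernoff's bound shows that arm $k$ passes with probability at most $e^{-L_i}$.
- If $Q_k\ge x$, then $x+\epsilon<Q_a\le\lambda$ and $F_a(x+\epsilon)<q$. Hence $m_a\ge1$, and arm $a$ passes with probability at most $e^{-L_i}$.

Finally, $\sum_ie^{-L_i}=\sum_i\delta/(4i^2)<\delta/2$. ∎

## Appendix C. Proof of Theorem 3 (Upper Bound)

The next two lemmas concern a single epoch, on the event of Lemma 1.

**Lemma 13 (Greedy search).** *Let $y\in\mathcal X$ and $B'\ge6\sum_a\min\{\bar w,u_a(y)\}$. When $\mathtt{Greedy}(\bar w,B')$ ends, each arm has $w_{t_a}\ge\bar w$ or $\hat u_{a,t_a}(y)<\infty$.*

*Proof.* While the conclusion fails, the selected arm has $\mathrm{UCB}_{t_a}(a)>y$. By (P1), it then has $w_{t_a}<\min\{\bar w,u_a(y)\}$. Its total payment, including this advance, is less than $\frac{16}3w_{t_a}$. The budget therefore cannot end the run before the conclusion holds. Once it holds, it continues to hold. ∎

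**Lemma 14 (Finding a certificate).** *If $B\ge R(k,x)$, then $\min\hat H\le(1+\eta)H(k,x)$.*

*Proof.* Consider any grid certificate $(j,y)$ with $H(j,y)\le B$. We have $\sum_a\min\{B,u_a(y+\epsilon)\}\le2B$. By Lemma 13 and (P1), the run $\mathtt{Greedy}(B,12B)$ makes $\hat u_a(y+\epsilon)$ finite for all $a\ne j$. (If $y+\epsilon\notin\mathcal X$, these values are zero.)

By (P2), it now suffices to exhibit $(j,y)$ with
$$H(j,y)\le H(k,x)\quad\text{and}\quad\hat\ell_j(y)<\infty.\tag{5}$$
If $x=0$, then $(k,x)$ itself works. Assume $x>0$.

*Case 1: $D_1\le B$.* Since $u_k(y_k)=\infty$, we have $\ell_k(x)\le B/J$. Among the caps $2^{-j}B/J$ in Step 2, let $\bar w$ be the smallest that is at least $\ell_k(x)$. Either $\bar w<2\ell_k(x)$ or $\bar w\le B/(JK)$. In both cases $\sum_a\min\{\bar w,u_a(y_k)\}\le2B/J$.

Apply Lemma 13 at $y_k$. By (P2), $\hat u_{k,t_k}(y_k)$ is infinite, so the run ends with $w_{t_k}\ge\bar w\ge\ell_k(x)$. By (P1), $(k,x)$ satisfies (5).

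*Case 2: $D_2\le B$.* We first show that an arm $a\in\mathcal A_t$ with $w_t\ge b_a$ is dropped in round $t$. This step follows Lau and Scarlett (2025).

By (1) and (P2), an arm attaining $z_t$ is not dropped, so $z_t$ is non-decreasing. Let $(y,j)$ attain $b_a$. Then $\mathrm{UCB}_t(a)\le y$ by (P1). If $j\in\mathcal A_t$, then $y\le\mathrm{LCB}_t(j)\le z_t$. If $j$ was dropped in a round $t'<t$, then (1) gives $y<\mathrm{UCB}_{t'}(j)\le z_{t'}\le z_t$. Either way, $a$ is dropped.

Define $t^*\ge0$ by $w_{t^*}<\ell_k(x)\le w_{t^*+1}$. Since $b_a>w_0$, every $a\in\mathcal A_t$ with $t\le t^*$ satisfies $w_{t+1}\le16\min\{\ell_k(x),b_a\}$. Rounds $0,\dots,t^*$ thus cost at most $\frac{64}3D_2\le22B$, and are completed.

If $k\in\mathcal A_{t^*}$, it reaches depth $t^*+1$, and $(k,x)$ satisfies (5).

Otherwise $k$ is dropped in a round $t<t^*$, so $\mathrm{UCB}_t(k)\le y:=\mathrm{LCB}_t(j)$ for some arm $j$. By (P2), both $u_k(y)$ and $\ell_j(y)$ are at most $2w_t$. By (1), $y>x$. Since $4w_t\le w_{t^*}<\ell_k(x)$,
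$$H(j,y)\le4w_t+\sum_{a\ne k}u_a(x+\epsilon)\le H(k,x).$$
So $(j,y)$ satisfies (5). ∎

**Proof of Theorem 3.** Every nonzero cost exceeds $1/\kappa$. Considering $H$ if $x=0$, and $D_1,D_2$ if $x>0$, we obtain $\kappa R\ge K-1$.

Let $i_0$ be the least $i\ge1$ with $2^i\ge\kappa R$, so that $G_{i_0}/\eta\le C\Gamma$. Put $V_i=(1+\eta)HM_i+K$, and let $i_1$ be the least $i\ge i_0$ with $V_i\le G_i/\eta$. From the definitions,
$$2G_i\le G_{i+1}\le4G_i,\qquad V_i\le V_{i+1}\le2V_i.$$
Hence $V_i\le G_i/\eta$ for all $i\ge i_1$. Minimality of $i_1$ gives
$$G_{i_1}\le G_{i_0}+4\eta V_{i_1}.\tag{6}$$

*Bounding $V_{i_1}$.* We have
$$V_i\le C\kappa R(1+L)\log(nKi/\beta),\qquad G_i\ge2^{i-i_0}\kappa R\log(nKi/\beta).$$
Thus $i_1\le i_0+C\log(2+L)$, and so $\log i_1\le\log i_0+\eta L+C/\eta$. Also $M_i\le(1+\eta)L_i+6\kappa\eta^{-1}\log(4K/\beta)$. Together these give
$$V_{i_1}\le(1+C\eta)HL+C\Gamma.\tag{7}$$

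*Good epochs.* Call an epoch *good* if the event of Lemma 1 holds and, whenever Step 5 is run, each $\sqrt{m_a}\,\sigma(\hat p_a)$ is within $\sqrt{3\kappa\log(4K/\beta)}$ of its value at the true probability. By Lemmas 1 and 12(b), an epoch is good with conditional probability at least $1-\beta\ge1-\eta/8$.

In a good epoch, any test that is run passes, by (P2) and the choice of $M_i$. In a good epoch $i\ge i_0$, Lemma 14 gives $\sum_am_a\le V_i$. Every good epoch $i\ge i_1$ therefore terminates, and epoch $i_1+r$ is reached with probability at most $\beta^r$.

*Counting pulls.* Step 2 pays at most $46B$, and reaches depth at most $3i$. It thus uses at most $CG_i$ pulls. Step 5 uses at most $G_i/\eta$ pulls. The contributions to $\mathbb E[\tau]$ are as follows.

- All searches contribute at most $CG_{i_1}(2+\sum_{r\ge1}4^r8^{-r})$.
- Tests after epoch $i_1$ contribute at most $\sum_{r\ge1}(\eta/8)^r4^rG_{i_1}/\eta\le G_{i_1}$.
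- Tests in bad epochs $i\le i_1$ contribute at most $\sum_{i\le i_1}(\eta/8)G_i/\eta\le G_{i_1}$.
- At most one test is run in a good epoch $i\le i_1$, and it uses at most $\max\{G_{i_0}/\eta,V_{i_1}\}$ pulls.

Hence $\mathbb E[\tau]\le V_{i_1}+G_{i_0}/\eta+CG_{i_1}$, and (6) and (7) give the first claim.

With probability at least $1-\beta$, the algorithm stops by epoch $i_1$. In that case $\tau\le CG_{i_1}/\eta\le C(HL+\Gamma)$. ∎

## Appendix D. Proof of Corollary 4 (Comparison to Existing Gaps)

Let $\tilde\epsilon=\lambda/\lceil(c+1)\lambda/\epsilon\rceil$, so that $\rho<\tilde\epsilon\le\epsilon/(c+1)$. With $d$ ranging over $[0,\min\{q,1-q\}]$ and $\sup\emptyset=0$, the gaps of Lau and Scarlett (2025) are
$$\Delta_a=\sup\Big\{d:Q_a(q+d)\le\max_jQ_j^+(q-d)-\tilde\epsilon\Big\}$$
for $a\notin\mathcal A_\epsilon$, and
$$\Delta_k=\max_{\mathcal S\supseteq\mathcal A_\epsilon}\sup\Big\{d\le\min_{a\notin\mathcal S}\Delta_a:\ Q_k^+(q-d)\ge\max_{a\in\mathcal S\setminus\{k\}}Q_a(q+d)-c\tilde\epsilon\Big\}$$
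for $k\in\mathcal A_\epsilon$. Both conditions remain true when $d$ decreases.

For $d>0$ in this range, (4) gives $\mathrm{kl}(q\pm d,q)\ge d^2/(4v)$. Hence
$$\begin{aligned}\ell_a(y)&\le4v/d^2&&\text{if }0\le y<Q_a^+(q-d),\\ u_a(y)&\le4v/d^2&&\text{if }y>0\text{ and }y\ge Q_a(q+d).\end{aligned}\tag{8}$$

Let $(k,\mathcal S)$ attain $\Delta$, and put $d=\Delta/2$. Let $x$ be the largest grid point strictly below $Q_k^+(q-d)$, or $0$ if there is none. Then $\ell_k(x)\le16v/\Delta^2$. Since $\rho+c\tilde\epsilon\le\epsilon$,
$$x+\epsilon\ge Q_k^+(q-d)+c\tilde\epsilon\ge\max_{a\in\mathcal S\setminus\{k\}}Q_a(q+d).\tag{9}$$

Call an arm $a$ *easy* if $a\notin\mathcal A_\epsilon$ and $\Delta_a\ge\Delta$. All arms outside $\mathcal S$ are easy. Any arm $a\ne k$ that is not easy has $\bar\Delta_a=\Delta$, and (8) and (9) give $u_a(x+\epsilon)\le16v/\bar\Delta_a^2$.

For an easy arm, $\tilde\epsilon>\rho$ provides a grid point $x_a>0$ with
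$$Q_a(q+\Delta_a/2)<x_a<\max_jQ_j^+(q-\Delta_a/2)\le z^*:=\max_jQ_j^+(q-d).$$
In particular, no easy arm attains $z^*$. An arm of $\mathcal S$ therefore attains it, and (9) gives $z^*\le x+\epsilon$. Applying (8) at $x_a$ shows that both $u_a(x+\epsilon)$ and $b_a$ are at most $16v/\bar\Delta_a^2$.

Write $h_a=\bar\Delta_a^{-2}\ge4$ and $W=\sum_ah_a$. We have shown that $H\le16vW$ and $D_2\le16vW$. Thus $R\le32vW$, and $\kappa R\le CW$.

Finally, $\log\log W\le\log\log h_a+\log(W/h_a)$ and $\sum_ah_a\log(W/h_a)\le W\log K$. Substituting into Theorem 3 and using Theorem 2 proves the corollary. ∎

## Appendix E. Lower Bounds

Throughout, $\bar\lambda=\lambda-\epsilon$, and probabilities are under $\nu$ unless indicated otherwise.

### E.1 Change of Measure

We consider two settings. Each specifies an event $E$ determined by the transcript, arm sets $\mathcal S,\mathcal S'$, and a number $\Lambda$.

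**Setting I.** The event $E\subseteq\{\tau<\infty,\hat k=k\}$ has probability $\pi>0$, and $\mathbb E[\tau\mid E]<\infty$. For $0<\theta\le1/\kappa$, take $\mathcal S=\{k\}$, $\mathcal S'=\mathcal A\setminus\{k\}$ and
$$\Lambda=\frac{L-(1+1/\theta)\log(1/\pi)}{1+3\kappa\theta}.$$

**Setting II.** Here $\mathbb E[\tau]<\infty$, $\delta<1/4$, $E$ is the whole space, and $\Lambda=\frac12\log\frac1{4\delta}$. If some arm $k$ is output with probability at least $1/2$, take $\mathcal S=\{k\}$ and $\mathcal S'=\mathcal A\setminus\{k\}$. Otherwise take $\mathcal S=\mathcal S'=\mathcal A$.

In both settings, every $x\ge0$ satisfies
$$\min_{j\in\mathcal S}\ell_j(x)+\sum_{a\in\mathcal S'}u_a(x+\epsilon)\ge H^*.\tag{10}$$

Let $N_a$ be the expected number of pulls of arm $a$ given $E$. For a threshold algorithm, let $\mu_a(I)$ be the expected number of these pulls whose threshold lies in $I$, again given $E$.

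**Lemma 15.** *In either setting, let $a\in\mathcal S'$ and $0<y<\bar\lambda$. A reliable threshold algorithm satisfies*
$$\sum_{j\in\mathcal S}\int_{[y,\infty)}d_j^-\,d\mu_j+\int_{(-\infty,y+\epsilon]}d_a^+\,d\mu_a\ge\Lambda.\tag{11}$$
*A reliable unquantized algorithm satisfies*
$$\sum_{j\in\mathcal S}N_jd_j^-(y)+N_ad_a^+(y+\epsilon)\ge\Lambda.\tag{12}$$

*Proof.* We use alternatives $\nu'\in\mathcal E$ in which the arms of $\mathcal S\setminus\{a\}$ have quantile at most $y$, and arm $a$ has quantile above $y+\epsilon$. Under such an alternative, the output lies in $\mathcal S\setminus\{a\}$ with probability at most $\delta$.

*Information in Setting II.* Under $\nu$, the output lies in $\mathcal S\setminus\{a\}$ with probability at least $1/2$. By the chain rule and data processing, the expected sum of the per-pull relative entropies is at least $\mathrm{kl}(1/2,\delta)\ge\Lambda$.

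*Information in Setting I.* Let $Z$ be the log-likelihood ratio of $\nu$ to $\nu'$ at time $\tau$. Let $\Sigma$ be the sum of the per-pull divergences $\mathrm{Ren}_\theta$ up to time $\tau$.

A change of measure gives $\mathbb E[e^{-Z}\mathbf 1_E]\le\delta$. Optional stopping for a nonnegative martingale gives $\mathbb E[e^{\theta(Z-\Sigma)}\mathbf 1_E]\le1$. By Hölder's inequality,
$$\mathbb E\big[e^{-\theta\Sigma/(1+\theta)}\mathbf 1_E\big]\le\delta^{\theta/(1+\theta)}.$$
Jensen's inequality conditional on $E$ now gives
$$\mathbb E[\Sigma\mid E]\ge L-(1+1/\theta)\log(1/\pi)=(1+3\kappa\theta)\Lambda.$$

*Threshold alternatives.* For $j\in\mathcal S\setminus\{a\}$, replace $F_j$ by $\max\{F_j,q\}$ on $[y,\infty)$. For $y+\epsilon<y'<\lambda$ and $q/2<q'<q$, replace $F_a$ by $\min\{F_a,q'\}$ on $(-\infty,y')$. The results are CDFs with quantiles $\min\{Q_j,y\}$ and $\max\{Q_a,y'\}$.

The per-pull divergences are uniformly bounded, and vanish at thresholds where the CDF is unchanged. Let $y'\downarrow y+\epsilon$ and $q'\uparrow q$. Dominated convergence, together with Lemma 12(a) in Setting I, gives (11). If $a\in\mathcal S$, the extra term $j=a$ is nonnegative.

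*Unquantized alternatives.* For a law $P$, points $z,z'$ and $0<\zeta<q$, define
$$P'=(q-\zeta)P(\cdot\mid r\le z)+\zeta\,\mathrm{Dirac}(z')+(1-q)P(\cdot\mid r>z).$$
A law conditioned on a null event is read as $\mathrm{Dirac}(z')$.

Apply this with $(z,z')=(y,y)$ to each $j\in\mathcal S\setminus\{a\}$ with $F_j(y)<q$. The new quantile is $y$. Apply it with $(z,z')=(y+\epsilon,\lambda)$ to arm $a$ if $F_a(y+\epsilon)\ge q$. The new quantile lies in $(y+\epsilon,\lambda]$. All other arms are left unchanged.

Let $p=P(r\le z)$. The ratio $dP/dP'$ is at most $p/(q-\zeta)$ on $(-\infty,z]$, and at most $(1-p)/(1-q)$ elsewhere. Either divergence of $P$ from $P'$ thus exceeds that of $\mathrm{Ber}(p)$ from $\mathrm{Ber}(q)$ by at most $\log(q/(q-\zeta))$. Letting $\zeta\downarrow0$, and using Lemma 12(a) in Setting I, gives (12). ∎

### E.2 Proofs of Theorems 7 and 11

**Lemma 16 (Averaging over certificates).** *For a reliable threshold algorithm in either setting, if $\Lambda>0$ then $\mathbb E[\tau\mid E]\ge\Lambda H^*$.*

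*Proof.* Write the left-hand side of (11) as $f(y)+g_a(y)$. The function $f$ is non-increasing and left-continuous, and each $g_a$ is non-decreasing and right-continuous. For $0<s<\Lambda$, put
$$x_s=\sup\big(\{0\}\cup\{y\in(0,\bar\lambda):f(y)>s\}\big).$$
If $x_s>0$, then $f(x_s)\ge s$. If $x_s<\bar\lambda$, then (11) gives $g_a(x_s)\ge\Lambda-s$.

Fix $r>0$, and suppose $\min_{j\in\mathcal S}\ell_j(x_s)>r$. Then $x_s>0$, and $d_j^-<1/r$ on $[x_s,\infty)$ for every $j\in\mathcal S$. Hence
$$s\le\sum_{j\in\mathcal S}\int d_j^-\mathbf 1\{d_j^-<1/r\}\,d\mu_j.$$
The right-hand side thus bounds the Lebesgue measure of the set of such $s$. Integrating over $r>0$ gives
$$\int_0^\Lambda\min_{j\in\mathcal S}\ell_j(x_s)\,ds\le\sum_{j\in\mathcal S}\mu_j(\{d_j^->0\}).$$

Similarly, $u_a(x_s+\epsilon)>r$ implies $x_s<\bar\lambda$ and $\Lambda-s\le\int d_a^+\mathbf 1\{d_a^+<1/r\}\,d\mu_a$. Therefore
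$$\int_0^\Lambda u_a(x_s+\epsilon)\,ds\le\mu_a(\{d_a^+>0\})\qquad(a\in\mathcal S').$$

For each arm, the sets $\{d_a^->0\}$ and $\{d_a^+>0\}$ are disjoint. The right-hand sides of these integral bounds thus sum to at most $\mathbb E[\tau\mid E]$. By (10), the left-hand sides sum to at least $\Lambda H^*$. ∎

**Proof of Theorem 7.** We may assume $\mathbb E[\tau]<\infty$. Part (a) is Lemma 16 in Setting II.

For (b), use Setting I with $E=\{\hat k=k\}$ for each $k$ with $\pi_k=\mathbb P[\hat k=k]>0$, and call the resulting number $\Lambda_k$. Then
$$\mathbb E[\tau]\ge H^*\sum_k\pi_k\max\{\Lambda_k,0\}.$$
The claim follows from $\sum_k\pi_k\log(1/\pi_k)\le\log K$. ∎

**Proof of Theorem 11.** If $H^*<\infty$, then for large $c$ the grid contains a certificate of finite cost, as in Corollary 5. Theorems 2 and 3 show that $\nu$ is threshold-solvable.

Conversely, choose $\delta\le1/4$ with $L>(1+\kappa)\log(2K)$, and take an algorithm that solves $\nu$. For some finite $m$ and some arm $k$, the event $E=\{\tau\le m,\hat k=k\}$ has probability at least $1/(2K)$. Setting I with $\theta=1/\kappa$ has $\Lambda>0$, so Lemma 16 gives $H^*\le m/\Lambda$. ∎

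### E.3 Proof of Theorem 8

Part (a) is proved like Theorem 7(b). Indeed, in Setting I with $\Lambda>0$, (12) says that $N/\Lambda$ satisfies (3), so $\mathbb E[\tau\mid E]\ge\Lambda T^*$.

For (b), let $\mathcal D$ be the set of rational multiples of $\bar\lambda$ in $[0,\bar\lambda]$.

**Lemma 17 (Splitting).** *Let $\nu$ be regular and $N\in[0,\infty)^K$. Put $f(y)=\sum_{j\in\mathcal S}N_jd_j^-(y)$ and $g_a(y)=N_ad_a^+(y+\epsilon)$. Suppose $f+g_a\ge1$ on $(0,\bar\lambda)$ for all $a\in\mathcal S'$. Then, for any $0\le s<s'\le1$, some $x\in\mathcal D$ satisfies both of the following:*

- *$x=0$ or $f(x)\ge s$;*
- *$x=\bar\lambda$, or $g_a(x)\ge1-s'$ for all $a\in\mathcal S'$.*

*Proof.* Let $m=(s+s')/2$ and $x_0=\sup(\{0\}\cup\{y\in(0,\bar\lambda):f(y)>m\})$. Then $f>m$ on $(0,x_0)$, and $g_a\ge1-m$ on $(x_0,\bar\lambda)$.

If $x_0=0$, take $x=0$ and use right-continuity. If $x_0=\bar\lambda$, take $x=\bar\lambda$, where $f$ is continuous by regularity.

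Otherwise, regularity implies that $f$ is continuous at $x_0$, or that every $g_a$ is. Take $x\in\mathcal D$ slightly to the right of $x_0$ in the first case, and slightly to the left in the second. ∎

Take $s=1/2$ and $s'<1$. The resulting point satisfies $\min_{j\in\mathcal S}\ell_j(x)\le2\sum_{j\in\mathcal S}N_j$ and $u_a(x+\epsilon)\le N_a/(1-s')$. Letting $s'\downarrow1/2$ in (10) gives
$$H^*\le2\sum_{j\in\mathcal S}N_j+2\sum_{a\in\mathcal S'}N_a.$$
Applied to solutions of (3), this gives $H^*\le2T^*$. Applied to $N/\Lambda$ in Setting II, it gives $H^*\le4\mathbb E[\tau]/\Lambda$.

Finally, for a certificate of finite cost, the choice $N_k=\ell_k(x)$ and $N_a=u_a(x+\epsilon)$ satisfies (3). The first term of (3) is at least $1$ for $y\le x$, and the second is at least $1$ for $y\ge x$. Hence $T^*\le H^*$. ∎

### E.4 Proof of Proposition 6

We use the standard argument with one planted arm. Under $\nu^0$, every reward is $\lambda$ times a Bernoulli$(1/2)$ variable. The instance $\nu^k$ raises the parameter of arm $k$ to $1/2+g$. On $\nu^k$, only arm $k$ is correct, and $H^*\le\ell_k(\bar\lambda)\le1/(2g^2)$.

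Let $m=4\max_{k\in\mathcal A}\mathbb E_{\nu^k}[\tau]$, which we may assume finite. Put $E_k=\{\tau\le m,\hat k=k\}$, so that $\mathbb P_{\nu^k}[E_k]\ge1/2$.

Under $\nu^0$, fewer than $K/2$ arms have $\mathbb P[E_k]>2/K$. Also, fewer than $K/2$ arms receive more than $2m/K$ of the first $m$ pulls on average. For an arm in neither group, data processing gives
$$(2m/K)\,\mathrm{kl}(1/2,1/2+g)\ge\mathrm{kl}(1/4,1/2).$$
Thus $m=\Omega(K/g^2)$. ∎

## Appendix F. Proof of Theorem 9 (Interval Queries)

We may assume $T^*<\infty$, so that $H^*<\infty$. After adjusting $C$, we may also assume that $1/\eta\ge12$ is an integer. Put $N_0=4v^{-2}\eta^{-8}$.

Write $F(I)$ for the probability of an interval $I$. Given intervals $I_j$ with weights $\omega_j$, the *evidence* against a CDF $F'$ is $\sum_j\omega_j\,\mathrm{kl}(F(I_j),F'(I_j))$.

**Lemma 18 (Sharing a threshold).** *Let $N\ge N_0$, and let $y_1<\dots<y_r$ satisfy $r\le1/\eta$ and $F(y_r)<q$. Give weight $N$ to $(-\infty,y_r]$, and weight $\eta^2N$ to each $(y_i,y_r]$ with $i<r$. The total weight is at most $(1+\eta)N$. If $F'(y_i)\ge q$, the evidence against $F'$ is at least*
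$$(1-\eta)^3\min\{1,N\,\mathrm{kl}(F(y_i),q)\}.$$
*The same holds if $F(y_1)>q$ and $F'(y_i)\le q$, using the intervals $(-\infty,y_1]$ and $(y_1,y_i]$.*

*Proof.* We prove the first statement, as the second is symmetric. Let $p=F(y_r)$ and $h=N^{-1/2}\le v\eta^4/2$.

If $q-p\ge h$, the threshold query alone gives evidence at least $2Nh^2\ge1$. So assume $q-p<h$. Put $d=q-F(y_i)$, $d'=\min\{d,h\}$ and $I=(y_i,y_r]$. By Pinsker's inequality, it suffices to obtain evidence $(1-\eta)^3N\,\mathrm{kl}(q-d',q)$.

*Case 1: $F(I)-F'(I)\ge\eta d$.* Since $F(I)\le d$, (4) gives $\mathrm{kl}(F(I),F'(I))\ge\eta^2d/2$. The evidence is then at least
$$\eta^4Nd/2\ge Nd'^2/v\ge N\,\mathrm{kl}(q-d',q).$$

*Case 2: $F(I)-F'(I)<\eta d$.* Now
$$F'(y_r)-p\ge d-(F(I)-F'(I))\ge(1-\eta)d'.$$
The evidence is thus at least $N\,\mathrm{kl}(p,p+(1-\eta)d')$. Whenever $|\zeta-q|\le h$, we have $|\zeta(1-\zeta)-v|\le h$. By (4),
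$$\frac{\mathrm{kl}(p,p+(1-\eta)d')}{\mathrm{kl}(q-d',q)}\ge(1-\eta)^2\,\frac{v-h}{v+h}\ge(1-\eta)^3.\qquad∎$$

**Plans.** A *plan* consists of an arm $k$ and finitely many queries $(a_j,I_j)$. Each query has a positive rational weight $\omega_j$, and an open interval $O_j\subset\mathbb R$ with rational endpoints. The endpoints of $I_j$ must lie in $\mathcal D\cup(\mathcal D+\epsilon)\cup\{-\infty\}$, so there are countably many plans.

The *cost* of a plan is $\sum_j\omega_j$. It *fits* $\nu$ if $F_{a_j}(I_j)\in O_j$ for all $j$. It is *valid* if
$$\sum_j\omega_j\,\mathrm{kl}\big(p_j,F'_{a_j}(I_j)\big)\ge1$$
for all $p_j\in O_j\cap[0,1]$ and all $\nu'\in\mathcal E$ with $k\notin\mathcal A_\epsilon(\nu')$. Validity does not depend on $\nu$.

**Step 1: a cheap valid plan fits $\nu$.** Take $(k,N)$ satisfying (3), with each $N_a$ rational and at least $N_0$, and with $\sum_aN_a\le T^*+2KN_0$.

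For $i=0,\dots,1/\eta-1$, let $x_i$ be given by Lemma 17 with $\mathcal S=\{k\}$, $\mathcal S'=\mathcal A\setminus\{k\}$, $s=i\eta$ and $s'=(i+1)\eta$. Apply Lemma 18 to arm $k$ with the points $x_i$ at which $F_k<q$. Apply it to each $a\ne k$ with the points $x_i+\epsilon$ at which $F_a>q$.

Suppose $k$ is wrong under $\nu'$, so that $Q'_a>Q'_k+\epsilon$ for some $a$. Let $\alpha$ and $\alpha'$ be the evidence from arms $k$ and $a$, each divided by $(1-\eta)^3$. For each $i$, at least one of the following holds.

- $Q'_k<x_i$. Then $x_i>0$ and $F'_k(x_i)\ge q$, so $\alpha\ge i\eta$.
- $Q'_a>x_i+\epsilon$. Then $x_i<\bar\lambda$ and $F'_a(x_i+\epsilon)<q$, so $\alpha'\ge1-(i+1)\eta$.

If $\alpha<1-\eta$, the least $i$ with $i\eta>\alpha$ gives $\alpha'\ge1-\alpha-2\eta$. In all cases, the total evidence is therefore at least $(1-\eta)^3(1-2\eta)\ge1-5\eta$.

Divide all weights by $1-6\eta$. The evidence is now at least $(1-5\eta)/(1-6\eta)>1$, and the cost is at most $(1+C\eta)T^*+CKN_0$.

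It remains to choose the $O_j$. Let $\mathcal C$ be the closure of the set of vectors $(F'_{a_j}(I_j))_j$ over instances for which $k$ is wrong. The evidence bound extends to $\mathcal C$, because $\mathrm{kl}(p,\cdot)$ is continuous as a map into $[0,\infty]$. The set $\mathcal C$ is compact, and $\mathrm{kl}$ is jointly lower semicontinuous. Hence sufficiently small intervals $O_j$ around the true probabilities make the plan valid.

**Step 2: the algorithm.** We use a two-stage design in the spirit of Kiefer and Sacks (1963). Put $L'=\log(2/\delta)$, and fix an enumeration of the valid plans.

1. Keep the longest initial segment whose total cost and total number of queries are both at most $L'^{1/4}$.
2. Estimate the probability of each of these queries from $\lceil L'^{1/2}\rceil$ pulls. Call a plan *admissible* if each of its $O_j$ contains the closed $L'^{-1/8}$-neighbourhood of the corresponding estimate.
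3. Choose the cheapest admissible plan, and ask its $j$-th query $\lceil\max\{\omega_jL',L'^{1/2}\}\rceil$ more times. Return its arm if each new frequency lies in its $O_j$.
4. If this test fails, or no plan is admissible, run Algorithm 1 afresh with error probability $\delta/2$, tuned as in Corollary 5.

By validity, independence and Chernoff's bound, a plan with a wrong arm passes with probability at most $e^{-L'}=\delta/2$. The algorithm is thus reliable.

By Hoeffding's inequality, all frequencies in both stages are within $L'^{-1/8}/2$ of the truth, except with probability at most $4L'^{1/4}e^{-L'^{1/4}/2}$. On this event, any admissible plan that is chosen passes. For small $\delta$, the plan from Step 1 is also kept and admissible. The number of pulls is then at most
$$\big[(1+C\eta)T^*+CKN_0\big]L'+O(L'^{3/4}).$$
On the exceptional event, the conditional expected number of pulls is $O(L'^{5/4})$ for fixed $\nu$, by Corollary 5. This contributes $o(1)$ to the mean. Dividing by $L$ and letting $\delta\to0$ proves the bound for this $\eta$. The algorithm does not depend on $\eta$, so we may take the infimum. ∎
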